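\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Observability from random time sets]{Observability of backward stochastic evolution equations from random time sets: a criterion and the Brownian threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study backward stochastic evolution equations with a self-adjoint generator and a scalar noise coefficient, observed on an arbitrary progressively measurable set of times. We assume a spectral inequality with exponent $\gamma$ and a matching off-diagonal bound. We show that the logarithm of the cost of adapted null controls is governed, path by path and up to constant factors, by a quantity built from stopping times which involves only the set and $\gamma$. This characterizes the random sets from which the $L^q(\Omega)$ observability inequality holds for all $q\in(1,2]$. For the set of times that the Brownian motion spends in a bounded open interval around the origin, the mean square inequality holds if and only if $\gamma<1/2$, and an integral test decides which regular tails of the cost are attainable. Hence, when the control region is not dense, a stochastic fourth order parabolic equation is observable from this set, whereas the stochastic heat equation and a stochastic degenerate equation are not. The last two can be steered to zero almost surely, but the cost has no finite moment unless the initial state is supported in the closure of the control region.
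\end{abstract}

\maketitle

\section{Introduction}

An observability inequality recovers the state of an evolution equation from partial measurements, and by duality it amounts to null controllability with a bound on the cost. A basic question is how irregular the set of measurements may be. In \cite{LR}, Lebeau and Robbiano proved the null controllability of the heat equation by alternating the control of low frequencies with the dissipation of high ones. In \cite{Wang}, Wang showed that the control can be confined to any set of times of positive measure. In \cite{PW,AEWZ}, the corresponding observability inequalities were obtained by a telescoping series and extended to measurable subsets of space-time, and \cite{WZ} gives an abstract version.

For stochastic parabolic equations, Tang and Zhang \cite{TZ} obtained null controllability with two controls. When the noise coefficient does not depend on the space variable, one control in the drift suffices. This was proved by L\"u \cite{Lu}, and by Yang and Zhong \cite{YZ} for measurable control regions. In \cite{LWYZ}, which is our starting point, Liu, Wu, Yang and Zhong showed that a spectral inequality with any exponent $\gamma\in(0,1)$ makes an abstract backward equation observable from every time set $E$ of positive measure. They applied this to a degenerate equation, a fourth order equation and the heat equation. Later work has concentrated on space-dependent noise. In \cite{LuW}, L\"u and Wang treated analytic coefficients on the torus. In \cite{LW}, Liu and Wu extended that result to measurable space-time sets. In \cite{HL}, Huang and Liu gave a counterexample with a smooth coefficient.

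In these results the observation set is deterministic. The measurable sets that naturally belong to a stochastic equation are, however, the progressively measurable subsets of $[0,T]\times\Omega$. A typical example is a device that works only while a noisy signal stays in a given range. The controller then knows neither when it will be able to act nor how much time is left, and a Lebesgue point of $E$ cannot be selected without looking into the future. In finite dimensions, terminal constraints with random weights or random horizons lead to backward equations with singular terminal values; see \cite{Popier,AJK,AKPP}. We know of no corresponding criterion for parabolic equations with a localized control.

The main contribution of this paper is such a criterion. We keep the framework of \cite{LWYZ}, with a self-adjoint generator, a bounded control operator and a scalar noise coefficient. To each nondecreasing sequence $\sigma$ of stopping times we attach a random variable $K_\sigma$, defined through $E$ and $\gamma$ alone. Under the spectral inequality, every sequence with $K_\sigma<\infty$ yields a feedback null control whose cost is at most of order $e^{CK_\sigma}$. Under an off-diagonal condition, which says that the control is localized, every adapted null control of a state that is visible away from the control yields a sequence such that the cost is at least of order $e^{cK_\sigma}$. No structure is imposed on $E$, and $|E|$ need not be bounded from below. We deduce a necessary and sufficient condition for the $L^q(\Omega)$ observability inequalities to hold for all $q\in(1,2]$. For one fixed $q$ and one fixed equation, our necessary and sufficient conditions differ by a constant factor.

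The exponent $\gamma$ plays no qualitative role for deterministic sets of positive measure, but it is decisive for random ones. For $E=\{t:|W(t)|<a\}$, with $W$ the Brownian motion, the observability inequality of \cite{LWYZ} holds if $\gamma<1/2$. Under the off-diagonal condition it fails if $\gamma\ge1/2$, however large $a$ and $T$ are. This separates the three examples of \cite{LWYZ} when the control region is not dense. The fourth order equation is observable, while the heat equation and the degenerate equation lie exactly on the threshold and are not. For these two, all initial states admit null controls with
\[
\bP(\text{cost}>e^r)=O\big(e^{-r/(\log r)^\theta}\big)
\]
if and only if $\theta>2$.

Our feedback is a version of the Lebeau--Robbiano iteration. Switching between feedbacks of increasing strength at deterministic times is due to \cite{CN,Xiang}, and was carried over to stochastic equations in \cite{HLP}. The converse is the harder part, since stopping times have to be extracted from an arbitrary control. For this we use an adapted process that measures how flat the state is in time, away from the control. Its regularity comes from an idea of Bang \cite{Bang} in the theory of quasianalytic functions, which we combine with a convexity estimate of Agmon--Nirenberg type \cite{AN}. Off-diagonal bounds were used to estimate deterministic control costs from below in \cite{Miller}.

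Section 2 contains the abstract results, Theorems \ref{thm:main}, \ref{thm:obs} and \ref{thm:BM}, with their proofs. Sections 3.1, 3.2 and 3.3 treat the degenerate equation, the fourth order equation and the heat equation.

\section{An abstract equation}

Let $W$ be a standard one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\bP)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. The subscript $\F$ marks spaces of progressively measurable processes, and $|\cdot|$ denotes Lebesgue measure. An interval $(s,t)$ with $t\le s$ is empty. The letters $c,C$ stand for positive constants that may change from line to line.

Let $H$ and $U$ be separable Hilbert spaces, with norms $\|\cdot\|$. Let $A$ be self-adjoint on $H$, and suppose that $-A$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal basis of eigenvectors $\{e_j\}$. We write $S(t)=e^{tA}$, $\cE_\lambda$ for the orthogonal projection onto the span of $\{e_j:\lambda_j\le\lambda\}$, and $\cE_\lambda^\perp=I-\cE_\lambda$. Fix $T>0$, $F\in L^\infty_\F(0,T;\R)$ and $B\in\cL(U,H)$, normalized by $\|B\|\le1$.

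A \emph{random time set} is a progressively measurable set $E\subset[0,T]\times\Omega$. We also write $E$ for its section at $\omega$. Consider
\begin{equation}\label{eq:for}
dy=Ay\,dt+\chi_EBu\,dt+Fy\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
and the backward equation
\begin{equation}\label{eq:back}
dz=-Az\,dt-FZ\,dt+Z\,dW(t),\qquad z(T)=\eta\in L^2_{\cF_T}(\Omega;H).
\end{equation}
See \cite{LZ} for their well-posedness. A \emph{control} is a progressively measurable process $u$ whose \emph{cost} $\|u\|_{L^2(0,T;U)}$ is finite almost surely. It is a \emph{null control} for $y_0$ if $y(T)=0$ almost surely. For $q\in(1,2]$ we are interested in the inequality
\begin{equation}\label{eq:obs}
\|z(0)\|\le C\|\chi_EB^*z\|_{L^1_\F(0,T;L^q(\Omega;U))}\quad\text{for all }\eta\in L^2_{\cF_T}(\Omega;H),
\end{equation}
which we call $(O_q)$. The inequality of \cite{LWYZ} is $(O_2)$.

Fix $\gamma\in(0,1)$ and put $\beta=\gamma/(1-\gamma)$, so that $1/\gamma=1+1/\beta$. We use two conditions, in which $N\ge1$ is a constant.

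\smallskip
$\mathbf{(H)}$: For all $\lambda>0$ and $f\in H$,
\[
\|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|.
\]

$\mathbf{(H')}$: There is $Q\in\cL(H)$ with $\|Q\|\le1$ such that, for all $\lambda,t>0$ and $f\in H$,
\[
\|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|Q\cE_\lambda f\|,\qquad \|QS(t)B\|\le Ne^{-t^{-\beta}/N}.
\]

The first is the hypothesis of \cite{LWYZ}. The second is needed only for negative results. In the applications, $Q$ is the restriction to a ball at positive distance from the control region.

\begin{definition}
A \emph{ladder} is a nondecreasing sequence $\sigma=(\sigma_k)_{k\ge0}$ of stopping times with values in $[0,T]$. An index $k$ is \emph{supported} at $\omega$ if there is an integer $j$ with $0\le j<k$ and
\begin{equation}\label{eq:supp}
\big|E\cap\big(\sigma_j,\ \sigma_k-2^{k-j/\gamma}\big)\big|\ge e^{-2^j}.
\end{equation}
The \emph{defect} of the ladder is the random variable
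\[
K_\sigma=\sup\{2^k:\ k\ge0\text{ is not supported}\}\in[1,\infty].
\]
With the convention $\sup\emptyset=0$, we set
\[
\kappa_\gamma(E)=\sup\{a>0:\ \E e^{aK_\sigma}<\infty\text{ for some ladder }\sigma\}.
\]
\end{definition}

The idea behind \eqref{eq:supp} is the following. After $\sigma_j$, the set $E$ offers enough time to remove the frequencies below $2^{j/\gamma}$ at a cost exponential in $2^j$. A further time $2^{k-j/\gamma}$, which need not belong to $E$, damps the other frequencies by the factor $e^{-2^k}$. Note that $\kappa_\gamma(E)$ does not involve $A$, $B$ or $F$.

Put $\Gamma(t)=\exp\big(\int_0^tF\,dW-\frac12\int_0^tF^2ds\big)$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $E$ be a random time set.

{\rm(i)} Suppose $\mathbf{(H)}$. There is $M=M(N,\gamma,T)$ with the following property. If $\sigma$ is a ladder with $K_\sigma<\infty$ a.s., then every $y_0\in H$ has a null control, given by a linear state feedback, such that almost surely
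\[
\|u(t)\|\le\Gamma(t)e^{MK_\sigma}\|y_0\|,\qquad 0\le t\le T.
\]

{\rm(ii)} Suppose $\mathbf{(H')}$ and $Qy_0\ne0$. There is a constant $C$, depending on $y_0$ but not on $E$ or $F$, such that for every null control $u$ for $y_0$ there is a ladder $\sigma$ with
\[
K_\sigma\le C\log\big(e+\|u/\Gamma\|_{L^2(0,T;U)}\big)\quad\text{a.s.}
\]
\end{theorem}

Let $p(E)$ be the supremum of those $p>0$ for which every $y_0$ has a null control with $\E\|u\|^p_{L^2(0,T;U)}<\infty$. Write $q'=q/(q-1)$.

\begin{theorem}\label{thm:obs}
Suppose $\mathbf{(H)}$ and $\mathbf{(H')}$. There is $C\ge1$ such that the following hold for every random time set $E$.

{\rm(i)} $C^{-1}\kappa_\gamma(E)\le p(E)\le C\kappa_\gamma(E)$.

{\rm(ii)} For $q\in(1,2]$, $(O_q)$ holds if $\kappa_\gamma(E)>Cq'$ and fails if $\kappa_\gamma(E)<q'/C$. In particular,
\[
(O_q)\text{ holds for all }q\in(1,2]\iff\kappa_\gamma(E)=\infty.
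\]

{\rm(iii)} Let $E=\{t<\tau\}$ for a stopping time $\tau$. Then $\kappa_\gamma(E)=\infty$ if and only if, for every $\nu>0$, $(O_2)$ holds with $\nu A$ in place of $A$.

\noindent The lower bound in {\rm(i)} and the sufficient condition in {\rm(ii)} require only $\mathbf{(H)}$.
\end{theorem}

The third theorem concerns the sojourn sets of the Brownian motion. Throughout the paper,
\begin{equation}\label{eq:EO}
E_O=\{(t,\omega)\in[0,T]\times\Omega:\ W(t,\omega)\in O\},
\end{equation}
where $O\subset\R$ is a Borel set which contains a neighborhood of $0$ and whose complement has nonempty interior. We call $\psi:(0,\infty)\to(0,\infty)$ a \emph{rate} if $\psi(r)=o(r^2)$ as $r\to\infty$ and, for some $a>0$, $r^{-a}\psi(r)$ is nondecreasing for large $r$. Only large values of $r$ matter. Consider the tail bound
\begin{equation}\label{eq:tail}
\bP\big(\|u\|_{L^2(0,T;U)}>e^r\big)=O\big(e^{-\psi(r)}\big),\qquad r\to\infty,
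\end{equation}
and the condition
\begin{equation}\label{eq:test}
\int^\infty\sqrt{\frac{\psi(r)}{r^{1/\beta}}}\ \frac{dr}{r}<\infty.
\end{equation}

\begin{theorem}\label{thm:BM}
Let $E=E_O$ and let $\psi$ be a rate.

{\rm(i)} Suppose $\mathbf{(H)}$. If \eqref{eq:test} holds, every $y_0$ has a null control satisfying \eqref{eq:tail}. If $\gamma<1/2$, then $\kappa_\gamma(E_O)=\infty$ and $(O_q)$ holds for all $q\in(1,2]$.

{\rm(ii)} Suppose $\mathbf{(H')}$ and $Qy_0\ne0$. If \eqref{eq:test} fails, no null control for $y_0$ satisfies \eqref{eq:tail}. If $\gamma\ge1/2$, then every null control for $y_0$ has
\[
\E\|u\|_{L^2(0,T;U)}^p=\infty\quad\text{for all }p>0,
\]
and $(O_q)$ fails for all $q\in(1,2]$.
\end{theorem}

\begin{remark}\label{rem:delta}
For $k\ge1$ put
\[
\delta_k=2^{k-(k-1)/\gamma}+e^{-2^{k-1}}\le C2^{-k/\beta}.
\]
If $|E\cap(\sigma_{k-1},\sigma_k)|\ge\delta_k$, then $k$ is supported, with $j=k-1$. Suppose that $E$ is deterministic and $|E|>0$. Choose $k_0$ with $\sum_{k>k_0}\delta_k<|E|$, let $\sigma_k=0$ for $k\le k_0$, and cut successive pieces of measure $\delta_k$ from $E$. A subdivision by accumulated measure is also used in \cite{LW}. This ladder has $K_\sigma\le2^{k_0}$, so Theorem \ref{thm:obs} contains \cite[Theorem 2.1]{LWYZ}.
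\end{remark}

We begin the proofs with a standard change of variables. Put $v=\chi_Eu/\Gamma$. It\^o's formula, applied to each Fourier coefficient, shows that the solution of \eqref{eq:for} is $y=\Gamma x$, where
\begin{equation}\label{eq:x}
x(t)=S(t)y_0+\int_0^tS(t-s)Bv(s)\,ds.
\end{equation}
Since $F$ is bounded, $\Gamma^*=\max_{[0,T]}\max\{\Gamma,\Gamma^{-1}\}$ satisfies
\begin{equation}\label{eq:Gamma}
\bP(\Gamma^*>e^r)\le Ce^{-cr^2},\qquad r\ge0.
\end{equation}
In particular, $\Gamma^*$ has moments of all orders.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $M\ge1$, to be fixed below, and set
\[
\mu_k=M2^{k/\gamma},\qquad P_k=\cE_{\mu_k},\qquad g_k=T\mu_ke^{2^k}.
\]
By $\mathbf{(H)}$, the map $P_kB:U\to P_kH$ has a right inverse $\cR_k$ with $\|\cR_k\|\le Ne^{NM^\gamma2^k}$. Hence
\[
\Pi_k:=\prod_{i=0}^k(1+\|\cR_i\|)\le e^{C(N)M^\gamma2^k}.
\]
As $\gamma<1$, we can fix $M$ so that
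\begin{equation}\label{eq:M}
2(1+g_k)\Pi_k^3\le e^{(M-1)2^k}\quad\text{for all }k\ge0.
\end{equation}
Let $\sigma_\infty=\lim\sigma_k$. In \eqref{eq:x} we take $v=0$ outside $[\sigma_0,\sigma_\infty)$ and
\[
v(t)=-g_k\chi_E(t)\cR_kP_kx(t),\qquad \sigma_k\le t<\sigma_{k+1}.
\]
On each $[0,\sigma_k]$ this is a bounded, progressively measurable linear perturbation of $A$. Picard iteration gives a unique continuous adapted solution there, so $v$ is progressively measurable. Fix $\omega$, and let $\Phi(t,s)$ be the evolution operator of the closed loop.

Let $\xi$ be any solution of the closed loop. On $[\sigma_i,\sigma_{i+1}]$ we have
\begin{equation}\label{eq:tri}
(P_j\xi)'=(A-g_i\chi_E)P_j\xi\quad\text{for all }j\le i.
\end{equation}
Let $\sigma_i\le s\le t\le\sigma_{i+1}$. Then $\|P_i\xi(t)\|\le e^{-g_i|E\cap(s,t)|}\|\xi(s)\|$. Since
\[
\int_s^tg_i\chi_E(r)e^{-g_i|E\cap(s,r)|}dr\le1,
\]
Duhamel's formula gives $\|\xi(t)\|\le(1+\|\cR_i\|)\|\xi(s)\|$. If in addition $P_j\xi(s)=0$ for some $j\le i$, then by \eqref{eq:tri} both $\xi$ and the feedback term stay in $\ker P_j$. The two bounds then gain the factor $e^{-\mu_j(t-s)}$. Multiplying over successive intervals, we find for $0\le s\le t\le\sigma_k$ that
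\begin{equation}\label{eq:Phi}
\|\Phi(t,s)\|\le\Pi_k,\qquad \|\Phi(t,s)(I-P_j)\|\le\Pi_ke^{-\mu_j(t-s)}\quad\text{if }s\ge\sigma_j.
\end{equation}

Suppose that \eqref{eq:supp} holds, and put $\rho=\sigma_k-2^{k-j/\gamma}>\sigma_j$. Then
\[
M2^k=\mu_j(\sigma_k-\rho)\le T\mu_j.
\]
The gains $g_i$ increase with $i$, so \eqref{eq:tri} and \eqref{eq:supp} give
\[
\|P_jx(\rho)\|\le\exp\big(-g_je^{-2^j}\big)\|x(\sigma_j)\|\le e^{-M2^k}\Pi_k\|y_0\|.
\]
We apply \eqref{eq:Phi} to $P_jx(\rho)$ and to $(I-P_j)x(\rho)$, and obtain
\[
\|x(\sigma_k)\|\le2\Pi_k^2e^{-M2^k}\|y_0\|.
\]
For every $k$, supported or not, we have $\|x(\sigma_k)\|\le\Pi_k\|y_0\|$, and $\|v\|\le g_k\Pi_k\|x(\sigma_k)\|$ on $[\sigma_k,\sigma_{k+1})$. By \eqref{eq:M}, both $\|x(\sigma_k)\|$ and the values of $\|v\|$ on this interval are at most $e^{M2^k}\|y_0\|$. They are at most $e^{-2^k}\|y_0\|$ when $k$ is supported.

Consequently $\|v\|\le e^{MK_\sigma}\|y_0\|$ on $[0,T]$. When $K_\sigma<\infty$, the function $x$ is continuous on $[0,T]$ and $x(\sigma_\infty)=\lim x(\sigma_k)=0$. Thus $x(T)=0$, and $u=\Gamma v$ is the required control.
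\end{proof}

We turn to the converse. The arguments up to the end of the proof of Proposition \ref{prop:ladder} are deterministic. In them we assume $\mathbf{(H')}$ and fix $y_0$ with $\|Qy_0\|=3$. Constants may depend on $A,B,Q,N,\gamma,T$ and $y_0$, but not on $v$ or $E$.

\begin{lemma}\label{lem:gevrey}
There is $R\ge1$ such that for all $t>0$ and $n\ge0$,
\[
\|QS^{(n)}(t)B\|\le R^{n+1}n!^{1/\gamma},\qquad \|S^{(n)}(t)\|\le e^{t^{-\beta}}R^nn!^{1/\gamma}.
\]
Moreover, $\|QS^{(n)}(t)B\|\to0$ as $t\to0$.
\end{lemma}

\begin{proof}
After complexification, $QS(\zeta)B$ is holomorphic and of norm at most $1$ for $\operatorname{Re}\zeta>0$. On $[t/2,3t/2]$ its norm is at most $Ne^{-ct^{-\beta}}$. The two-constants theorem in the two halves of the disc $|\zeta-t|<t/2$ bounds it by $Ce^{-ct^{-\beta}}$ on $|\zeta-t|\le t/4$, with a smaller $c$. By Cauchy's inequality,
\[
\|QS^{(n)}(t)B\|\le Cn!(4/t)^ne^{-ct^{-\beta}}.
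\]
Also $\|S^{(n)}(t)\|\le n!\,t^{-n}$. Finally, the inequality $s^n\le n!e^s$ with $s=a\beta t^{-\beta}$ gives $t^{-n}\le(a\beta)^{-n/\beta}n!^{1/\beta}e^{at^{-\beta}}$ for every $a>0$. We use this with $a=c$ and $a=1$.
\end{proof}

Let $v\in L^2(0,\infty;U)$ vanish after $T$, and define $x$ on $[0,\infty)$ by \eqref{eq:x}. Put
\[
f=Qx,\qquad V(t)=e+\|v\|_{L^2(0,t;U)}.
\]
By Lemma \ref{lem:gevrey}, $f$ is smooth on $(0,\infty)$, with
\begin{equation}\label{eq:fn}
f^{(n)}(t)=QS^{(n)}(t)y_0+\int_0^tQS^{(n)}(t-s)Bv(s)\,ds,
\end{equation}
and $\|f^{(n)}(t)\|\le C\big(e^{t^{-\beta}}+V(t)\big)R^nn!^{1/\gamma}$.

Choose $t_*>0$ such that $\|QS(t)y_0\|\ge2$ on $[0,t_*]$. If $\|f(t)\|\le1$, then $t>0$, and either $t\ge t_*$ or $1\le N\sqrt T\,e^{-t^{-\beta}/N}V(t)$. Since $V\ge e$, there is $C_0$ such that $\|f(t)\|\le1$ implies
\begin{equation}\label{eq:layer}
\begin{gathered}
t^{-\beta}\le C_0\log V(t),\\
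\|f^{(n)}(r)\|\le V(\max\{r,t\})^{C_0}R^nn!^{1/\gamma}\quad\text{for all }r\ge t/2,\ n\ge0.
\end{gathered}
\end{equation}

We shall need a case of Gorny's inequality \cite{Gorny}. There is an absolute constant $C_G\ge1$ such that, for $n\ge1$ and smooth $g$ on a half-line with $g$ and $g^{(2n)}$ bounded,
\begin{equation}\label{eq:gorny}
\sup\|g^{(n)}\|\le C_G^n\big(\sup\|g\|\cdot\sup\|g^{(2n)}\|\big)^{1/2}.
\end{equation}
The Hilbert-valued case follows from the scalar one by pairing with unit vectors. Set $R_1=2^{1/\gamma}eC_GR$, and for $t>0$ define
\[
\cN(t)=\sum_{n\ge0}\frac{\|f^{(n)}(t)\|}{R_1^n\,n!^{1/\gamma}},\qquad
\ell(t)=\max\{\log V(t),\,-\log\cN(t)\}.
\]
The series converges locally uniformly. For small $t$ we have $\cN(t)\ge\|f(t)\|>1$, so that $\ell=\log V$ there. With $\ell(0)=1$, the function $\ell:[0,\infty)\to[1,\infty]$ is therefore continuous. By \eqref{eq:fn}, $\ell(t)$ depends only on the restriction of $v$ to $(0,t)$.

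The next lemma says that $\cN$ cannot become small abruptly, and that a bound on $\ell$ keeps the state from being small.

\begin{lemma}\label{lem:level}
There are $C_1,C_2\ge2$ with the following properties.

{\rm(a)} If $\cN(t)\le e^{-L}$ and $L\ge C_1\log V(t)$, then $t\ge2L^{-1/\beta}$ and
\[
\cN(s)\le e^{-L/C_1}\quad\text{for all }s\in[t-L^{-1/\beta},t].
\]

{\rm(b)} If $\ell(s)\le L<\infty$ and $d=(C_2L)^{-1/\beta}$, then
\[
e^{-C_2L}\le\|S(d)x(s)\|\le\|x(s)\|\le e^{C_2L}.
\]
\end{lemma}

\begin{proof}
(a) We have $\|f(t)\|\le1$, so \eqref{eq:layer} applies. It gives $t\ge2L^{-1/\beta}$ if $C_1\ge2^\beta C_0$. On $[t/2,t]$ put
\[
a_n=\frac{\|f^{(n)}\|}{V(t)^{C_0}R_1^n\,n!^{1/\gamma}}\le e^{-n},\qquad a=e^{-L}+\sum_{n\ge0}a_n.
\]
These functions are Lipschitz, and $|a_n'|\le R_1(n+1)^{1/\gamma}a_{n+1}$ almost everywhere. For any $h\ge1$, splitting the sum at $n=h$ gives
\[
|a'|\le R_1\sum_{n\ge1}n^{1/\gamma}a_n\le Ch^{1/\gamma}(a+e^{-h}).
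\]
We choose $h=3-\log a\ge1$ and get $|h'|\le Ch^{1/\gamma}$. Thus $h^{-1/\beta}$ is Lipschitz, with a constant depending only on $R_1$ and $\gamma$. Since $h(t)\ge L$, it follows that $h(s)\ge cL$ for $s\in[t-L^{-1/\beta},t]$. For these $s$,
\[
\cN(s)\le V(t)^{C_0}e^{3-cL}\le e^{-L/C_1},
\]
provided $C_1$ is large.

(b) The upper bound follows from $\|x(s)\|\le\|y_0\|+\sqrt T\,V(s)$. Suppose that $\|S(d)x(s)\|<e^{-C_2L}$. We may replace $v$ by zero after $s$, since this changes neither $x(s)$ nor $\ell(s)$. Put $t=s+d$. On $[t,\infty)$ we then have $V\le e^L$ and $\|f\|\le e^{-C_2L}$. By \eqref{eq:layer}, \eqref{eq:gorny} and $(2n)!\le4^nn!^2$,
\[
\|f^{(n)}(t)\|\le(R_1/e)^nn!^{1/\gamma}e^{(C_0-C_2)L/2},\qquad n\ge0.
\]
Hence $\cN(t)\le e^{-C_2L/4}$ if $C_2$ is large. We also take $C_2>4C_1$, and apply (a) with $C_2L/4$ in place of $L$. This gives $s>0$ and $\cN(s)<e^{-L}$, which contradicts $\ell(s)\le L$.
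\end{proof}

The last ingredient is a convexity estimate that tolerates a small control.

\begin{lemma}\label{lem:convex}
Suppose that $x\neq0$ on $[s,t]$ and $\int_s^t\|v\|/\|x\|\le1/2$. Then, for all $\lambda>0$ and $r\in[s,t]$,
\[
\|x(r)\|\le2e^{-\lambda(r-s)}\|x(s)\|+2e^{\lambda(t-r)}\|x(t)\|.
\]
\end{lemma}

\begin{proof}
Solve for $\cE_\lambda^\perp x$ forward from $s$, and for $\cE_\lambda x$ backward from $t$. Adding the two estimates gives
\[
e^{\lambda r}\|x(r)\|\le e^{\lambda s}\|x(s)\|+e^{\lambda t}\|x(t)\|+\int_s^te^{\lambda\theta}\|v(\theta)\|\,d\theta.
\]
The integral is at most half the maximum of the left side over $[s,t]$.
\end{proof}

We can now read a ladder off any trajectory that reaches zero.

\begin{proposition}\label{prop:ladder}
There are $\e\in(0,1)$, an integer $J\ge1$ and $C_*\ge1$ with the following property. Let $E\subset[0,T]$ be measurable, let $v$ vanish outside $E$, and suppose that $x(T)=0$. Put
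\[
\sigma_k=\inf\{t\ge0:\ \ell(t)\ge\e2^k\}.
\]
Then $\sigma_k\le T$ and $x\ne0$ on $[0,\sigma_k]$ for all $k$. If $2^k\ge C_*\log V(T)$, then $k$ is supported, $k\ge J$, and
\begin{equation}\label{eq:spacing}
\sigma_k-\sigma_{k-J}\ge2^{-k/\beta}.
\end{equation}
\end{proposition}

\begin{proof}
Put $b=(4NC_1)^{1/\gamma}$, and fix $J$ with
\begin{equation}\label{eq:J}
2^J>C_1(2b)^\beta,\qquad 2^J\ge8C_1C_2.
\end{equation}
The number $\e$ will be small in terms of $\gamma,C_1,C_2$ and $J$. The number $C_*$ is chosen last.

Write $L_i=\e2^i$. By Lemma \ref{lem:level}(b), $\ell=\infty$ wherever $x=0$. Together with the continuity of $\ell$, this proves the first two assertions. If $L_i\ge1$, then $\ell(\sigma_i)=L_i$ and
\begin{equation}\label{eq:before}
V\le e^{L_i},\qquad e^{-C_2L_i}\le\|x\|\le e^{C_2L_i}\qquad\text{on }[0,\sigma_i].
\end{equation}
Fix $k$ with $2^k\ge C_*\log V(T)$, and write
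\[
L=L_k,\qquad t=\sigma_k,\qquad \delta=L^{-1/\beta},\qquad m=k-J,\qquad t_i=t-2^{k-i/\gamma}.
\]
The numbers $t_i$ increase with $i$. Let $j_0$ be the least integer with $L_{j_0}\ge2$. If $C_*$ is large, then $m>j_0$, $t_{j_0-1}<0$ and $L\ge C_1(2b)^\beta\log V(T)$. In particular $\cN(t)=e^{-L}$.

\emph{Step 1: the time just before $\sigma_k$.} We apply Lemma \ref{lem:level}(a) with $(2b)^{-\beta}L$ in place of $L$. By \eqref{eq:J}, we get $\ell>L_m$ on $[t-2b\delta,t]$. Therefore $\sigma_m<t-2b\delta$, which proves \eqref{eq:spacing}. For small $\e$,
\[
t-t_{m-1}=2^{(J+1)/\gamma}\e^{1/\beta}\delta\le\delta.
\]
Using Lemma \ref{lem:level}(a) again, now with $L$ itself, we conclude that
\begin{equation}\label{eq:top}
\sigma_m\le t_{m-1},\qquad t_m-\sigma_m\ge b\delta,\qquad \|Qx(t_m)\|\le e^{-L/C_1}.
\end{equation}

From now on we suppose, for a contradiction, that $k$ is not supported.

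\emph{Step 2: an interval on which the control is negligible.} Let $j$ be the largest index in $[j_0,m]$ with $\sigma_j>t_{j-1}$. It exists because $t_{j_0-1}<0$, and $j<m$ by \eqref{eq:top}. By maximality, $\sigma_{i+1}\le t_i$ for $j\le i<m$. Also $t_m\le t_i$ for $i\ge m$. Hence
\[
I_i:=(\sigma_i,\min\{\sigma_{i+1},t_m\})\subset(\sigma_i,t_i),\qquad j\le i<k.
\]
As $k$ is not supported, $|E\cap I_i|<e^{-L_i/\e}$. The Cauchy--Schwarz inequality and \eqref{eq:before} give, for small $\e$,
\[
\int_{I_i}\|v\|\Big(1+\frac1{\|x\|}\Big)\le2\exp\Big(-\frac{L_i}{2\e}+2(1+C_2)L_i\Big)\le\frac12e^{-L_i/(4\e)}.
\]
The intervals $I_i,\dots,I_{k-1}$ cover $(\sigma_i,t_m)$ up to finitely many points. Summing, we obtain
\begin{equation}\label{eq:negl}
\int_{\sigma_i}^{t_m}\|v\|\Big(1+\frac1{\|x\|}\Big)\le e^{-L_i/(4\e)}\le\frac12,\qquad j\le i\le m.
\end{equation}

\emph{Step 3: the whole state is small at $t_m$.} Let $\mu=L^{1/\gamma}/b$, so that $\mu b\delta=L$ and $N\mu^\gamma=L/(4C_1)$. We use Duhamel's formula on $[\sigma_m,t_m]$ together with \eqref{eq:J}--\eqref{eq:negl}. For $\e\le2^{-J-2}$ this gives
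\[
\|\cE_\mu^\perp x(t_m)\|\le e^{-L+C_2L_m}+e^{-L_m/(4\e)}\le2e^{-L/2}\le2e^{-L/C_1}.
\]
By the spectral inequality for $Q$ and \eqref{eq:top},
\begin{equation}\label{eq:small}
\begin{aligned}
\|x(t_m)\|&\le Ne^{N\mu^\gamma}\big(\|Qx(t_m)\|+\|\cE_\mu^\perp x(t_m)\|\big)+\|\cE_\mu^\perp x(t_m)\|\\
&\le5Ne^{-3L/(4C_1)}\le e^{-L/(2C_1)},
\end{aligned}
\end{equation}
provided $C_*$ is large.

\emph{Step 4: back to $\sigma_j$.} Put
\[
s=\sigma_j,\qquad \lambda=\frac{\e\,2^{(j-1)/\gamma}}{4C_1},\qquad d=(C_2L_j)^{-1/\beta}.
\]
Since $s>t_{j-1}$, we have $\lambda(t_m-s)\le\lambda2^{k-(j-1)/\gamma}=L/(4C_1)$. For small $\e$ we also have
\[
\lambda d=\frac{\e^{-1/\beta}}{2^{2+1/\gamma}C_1C_2^{1/\beta}}\,L_j\ge3C_2L_j,\qquad \frac1{4\e}\ge2C_2.
\]
Moreover $L/(4C_1)\ge2C_2L_j$, by \eqref{eq:J}.

Let $r=\min\{s+d,t_m\}$. By \eqref{eq:negl}, Lemma \ref{lem:convex} applies on $[s,t_m]$. If $r=s+d$, it combines with \eqref{eq:before} and \eqref{eq:small} to give
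\[
\|x(r)\|\le2e^{-\lambda d+C_2L_j}+2e^{-L/(4C_1)}\le4e^{-2C_2L_j}.
\]
If $r=t_m$, the same final bound follows directly from \eqref{eq:small}. Using \eqref{eq:negl} once more,
\[
\|S(d)x(s)\|\le\|S(r-s)x(s)\|\le\|x(r)\|+\int_s^{t_m}\|v\|\le5e^{-2C_2L_j}<e^{-C_2L_j}.
\]
Since $\ell(s)=L_j$, this contradicts Lemma \ref{lem:level}(b). Hence $k$ is supported.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Multiplying $y_0$ and $u$ by a constant, we may assume $\|Qy_0\|=3$. We apply Proposition \ref{prop:ladder} to almost every path of $v=\chi_Eu/\Gamma$. The process $\ell$ is continuous, and it is adapted by \eqref{eq:fn}. Its hitting times $\sigma_k$ are therefore stopping times. They form a ladder with $K_\sigma\le C_*\log V(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
(i) Suppose that $\E e^{aK_\sigma}<\infty$. By \eqref{eq:Gamma} and H\"older's inequality, the control of Theorem \ref{thm:main}(i) satisfies
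\begin{equation}\label{eq:moment}
\E\sup_{0\le t\le T}\|u(t)\|^p\le C\|y_0\|^p\quad\text{for }0<p<a/M.
\end{equation}
Thus $p(E)\ge\kappa_\gamma(E)/M$. Conversely, $Qe_1\ne0$ by $\mathbf{(H')}$. If a null control for $e_1$ has a cost with finite $p$-th moment, then $\|u/\Gamma\|_{L^2(0,T;U)}$ has finite moments of all smaller orders. Theorem \ref{thm:main}(ii) gives $\kappa_\gamma(E)\ge p/C$.

(ii) For $u\in L^2_\F(0,T;U)$, It\^o's formula gives
\begin{equation}\label{eq:dual}
\E\langle y(T),\eta\rangle=\langle y_0,z(0)\rangle+\E\int_0^T\langle u,\chi_EB^*z\rangle\,dt.
\end{equation}
If $\kappa_\gamma(E)>Mq'$, we take $y_0=z(0)$ and a null control satisfying \eqref{eq:moment} with $p=q'\ge2$. Then \eqref{eq:dual} and H\"older's inequality yield $(O_q)$.

Conversely, $(O_q)$ implies $\|z(0)\|\le C\|\chi_EB^*z\|_{L^q((0,T)\times\Omega;U)}$. Given $y_0$, the Hahn--Banach theorem provides a progressively measurable $u\in L^{q'}((0,T)\times\Omega;U)$ for which the right side of \eqref{eq:dual} vanishes for all $\eta$. This $u$ is a null control. Since $q'\ge2$, we have shown, without using $\mathbf{(H)}$ or $\mathbf{(H')}$, that
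\begin{equation}\label{eq:Op}
(O_q)\ \Longrightarrow\ p(E)\ge q'.
\end{equation}
The negative assertion now follows from (i).

(iii) The pair $(\nu A,B)$ satisfies $\mathbf{(H)}$ with the same $\gamma$, so one implication follows from (ii). For the other, fix $y_0$ with $\|Qy_0\|=3$, and let $J$ and $C_*$ be given by Proposition \ref{prop:ladder} for the pair $(A,B)$. Fix an integer $m_0\ge0$ such that
\[
2^{(m_0-k)/\beta}\ge2^{k-(k-J)/\gamma}+e^{-2^{k-J}}\quad\text{for all }k\ge J.
\]
Let $m\ge m_0$ and $\nu=2^{-m/\beta}$. By \eqref{eq:Op} and \eqref{eq:Gamma}, the equation $x'=\nu Ax+Bv$ has a null control $v$ for $y_0$ which vanishes outside $E$ and satisfies $\E\|v\|_{L^2(0,T;U)}<\infty$. The semigroup is injective, so $x(\tau\wedge T)=0$.

The function $x(\cdot/\nu)$, extended by zero, solves \eqref{eq:x} with the control $\nu^{-1}v(\cdot/\nu)$. Let $\hat\sigma_k$ be the times that Proposition \ref{prop:ladder} assigns to it. Then $\sigma_k=\hat\sigma_{k+m-m_0}/\nu$ defines a ladder for $\{\cF_t\}$, with $\sigma_k\le\tau\wedge T$. Put $\Lambda=\log(e+\nu^{-1/2}\|v\|_{L^2(0,T;U)})$. If $k\ge J$ and $2^{k+m-m_0}\ge C_*\Lambda$, then \eqref{eq:spacing} gives $\sigma_k-\sigma_{k-J}\ge2^{(m_0-k)/\beta}$. Such a $k$ is supported, with $j=k-J$. Therefore
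\[
K_\sigma\le2^J+C_*2^{m_0-m}\Lambda,
\]
and $\kappa_\gamma(E)\ge2^{m-m_0}/C_*$. It remains to let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
A rate is eventually nondecreasing. Hence, for any $c>0$ and any integer $J\ge1$, \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:series}
\sum_n\big(\psi(c2^{nJ})\,2^{-nJ/\beta}\big)^{1/2}<\infty.
\end{equation}

(i) Assume \eqref{eq:test}, and let $(-w,w)\subset O$. With $\delta_k$ as in Remark \ref{rem:delta}, put
\[
\psi_k=\psi(2M2^k),\qquad w_k=(2\delta_k\psi_k)^{1/2}.
\]
By \eqref{eq:series} there is $k_0$ with $\sum_{k>k_0}w_k<w$ and $\sum_{k>k_0}\delta_k<T$. Let $\sigma_k=0$ for $k\le k_0$, and for $k>k_0$ let
\begin{equation}\label{eq:BMladder}
\sigma_k=(\sigma_{k-1}+\delta_k)\wedge\inf\{t\ge\sigma_{k-1}:|W(t)-W(\sigma_{k-1})|=w_k\}.
\end{equation}
Then $[0,\sigma_k]\subset E_O$ for all $k$. An index $k>k_0$ is thus supported unless $\sigma_k<\sigma_{k-1}+\delta_k$. By the strong Markov property, this exception has probability at most $2e^{-w_k^2/(2\delta_k)}=2e^{-\psi_k}$. The sequence $\psi_k$ eventually grows at least geometrically, so
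\begin{equation}\label{eq:Ktail}
\bP(2MK_\sigma>r)=O\big(e^{-\psi(r)}\big).
\end{equation}
Theorem \ref{thm:main}(i), \eqref{eq:Gamma} and $\psi(r)=o(r^2)$ now give \eqref{eq:tail}.

If $\gamma<1/2$, then $\beta<1$, and we may take $\psi(r)=r^a$ with $1<a<\min\{2,1/\beta\}$. By \eqref{eq:Ktail}, $\kappa_\gamma(E_O)=\infty$, and Theorem \ref{thm:obs}(ii) applies.

(ii) Suppose that \eqref{eq:test} fails and that a null control $u$ satisfies \eqref{eq:tail}. After rescaling we may assume $\|Qy_0\|=3$, at the price of replacing $e^r$ by $Ce^r$ in \eqref{eq:tail}.

\emph{Step 1: a deadline.} Let $w$ be an interior point of $\R\setminus O$. By symmetry we may assume $w>0$. Let $\tau$ be the hitting time of $w$ by $W$. We claim that
\begin{equation}\label{eq:deadline}
x(\tau\wedge T)=0\quad\text{a.s.}
\end{equation}
Fix a neighborhood of $w$ disjoint from $O$. The event that $W$ stays in it during $[\tau,\tau+T]$ has positive probability and is independent of $\cF_\tau$. On this event, if $\tau<T$, we have $0=x(T)=S(T-\tau)x(\tau)$, and so $x(\tau)=0$. The set $\{\tau<T,\ x(\tau)\ne0\}\in\cF_\tau$ is thus independent of this event and almost surely disjoint from it. It is therefore null, which proves \eqref{eq:deadline}.

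\emph{Step 2: the ladder.} Let $\sigma$ be the ladder of Proposition \ref{prop:ladder}. By \eqref{eq:deadline}, $\sigma_k\le\tau$ for all $k$. Put
\[
\rho_n=\sigma_{nJ},\qquad d_n=2^{-nJ/\beta},\qquad \mathcal B_n=\{\rho_n-\rho_{n-1}<d_n\}\in\cF_{\rho_n}.
\]
By \eqref{eq:spacing}, $C_*\log V(T)>2^{nJ}$ on $\mathcal B_n$. Since $V(T)\le e+\Gamma^*\|u\|_{L^2(0,T;U)}$, it follows from \eqref{eq:tail} and \eqref{eq:Gamma} that, for some $c>0$ and all large $n$,
\[
\bP(\mathcal B_n)\le e^{-\varphi_n},\qquad \varphi_n:=\tfrac12\psi(c2^{nJ}).
\]
The sequence $\varphi_n$ eventually grows at least geometrically. So there are $n_0\ge1$ and $C_3$ such that this bound holds for $n\ge n_0$, and
\[
\sum_{i=n_0}^n\varphi_i\le C_3\varphi_n\quad(n\ge n_0),\qquad \sum_{n\ge n_0}e^{-\varphi_n/4}\le\frac12.
\]

\emph{Step 3: pushing $W$ to the deadline.} Let $\vartheta_n=(\varphi_n/(2C_3d_n))^{1/2}$. For $n_1>n_0$, consider the bounded adapted drift
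\[
\vartheta(t)=\sum_{n=n_0}^{n_1}\vartheta_n\,\chi_{(\rho_{n-1},\ \rho_n\wedge(\rho_{n-1}+d_n)]}(t).
\]
Let $\mathcal M$ be the stochastic exponential of $\int\vartheta\,dW$, and let $d\widetilde\bP=\mathcal M(T)\,d\bP$. By Girsanov's theorem, $\widetilde W=W-\int_0^\cdot\vartheta\,dt$ is a Brownian motion on $[0,T]$ under the equivalent measure $\widetilde\bP$. For $n_0\le n\le n_1$,
\[
\E\mathcal M(\rho_n)^2\le\exp\Big(\sum_{i=n_0}^n\vartheta_i^2d_i\Big)\le e^{\varphi_n/2}.
\]
By the Cauchy--Schwarz inequality, $\widetilde\bP(\mathcal B_n)=\E[\mathcal M(\rho_n)\chi_{\mathcal B_n}]\le e^{-\varphi_n/4}$. With $\widetilde\bP$-probability at least $1/2$, none of these events occurs. In that case, since $\rho_{n_1}\le\tau$,
\[
w\ge W(\rho_{n_1})=\widetilde W(\rho_{n_1})+\sum_{n=n_0}^{n_1}\vartheta_nd_n.
\]
Consequently
\[
\widetilde\bP\Big(\max_{[0,T]}|\widetilde W|\ge(2C_3)^{-1/2}\sum_{n=n_0}^{n_1}(\varphi_nd_n)^{1/2}-w\Big)\ge\frac12.
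\]
The law of this maximum does not depend on $n_1$, while the sum tends to infinity because \eqref{eq:series} fails. This is a contradiction.

If $\gamma\ge1/2$, then $\beta\ge1$, and \eqref{eq:test} fails for $\psi(r)=pr$ with any $p>0$. By Markov's inequality, the cost has no finite moment. Hence $p(E_O)=0$, and $(O_q)$ fails by \eqref{eq:Op}.
\end{proof}

We close the section by showing that $\gamma$ matters only for the size of the cost. The mere existence of null controls does not depend on it.

\begin{proposition}\label{prop:as}
Suppose $\mathbf{(H)}$, and let $E$ be a random time set. The following are equivalent:

{\rm(a)} some $y_0\ne0$ has a null control;

{\rm(b)} there are stopping times $\rho_1\le\rho_2\le\dots\le T$ with $|E\cap(\rho_n,\rho_{n+1})|>0$ a.s.\ for every $n$;

{\rm(c)} some ladder has $K_\sigma<\infty$ a.s.;

{\rm(d)} every $y_0$ has a null control.
\end{proposition}

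\begin{proof}
Assume (a), and choose $i$ with $\langle y_0,e_i\rangle\ne0$. The adapted process $\xi(t)=e^{\lambda_it}\langle x(t),e_i\rangle$ is absolutely continuous, its derivative vanishes almost everywhere outside $E$, and $\xi(T)=0$. The first times at which $|\xi|=|\xi(0)|/n$ satisfy (b).

Assume (b). Choose integers $0=k_0<k_1<\cdots$ such that the event
\[
\Omega_n=\Big\{|E\cap(\rho_n,\rho_{n+1})|>\sum_{k>k_n}\delta_k\Big\}
\]
has probability at least $1-1/n$. Put $\sigma_0=0$, and for $k_{n-1}<k\le k_n$ put
\[
\sigma_k=\rho_n\wedge\inf\{t\ge\sigma_{k-1}:|E\cap(\sigma_{k-1},t)|\ge\delta_k\}.
\]
Then $\sigma_{k_n}\le\rho_n$, and $|E\cap(\sigma_{k-1},\sigma_k)|\le\delta_k$ for all $k\ge1$. On $\Omega_n$, every $k>k_n$ therefore has $\sigma_k<\rho_{n+1}$, so that $|E\cap(\sigma_{k-1},\sigma_k)|=\delta_k$. By Remark \ref{rem:delta}, $K_\sigma\le2^{k_n}$ on $\Omega_n$. This proves (c).

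Finally, (c) implies (d) by Theorem \ref{thm:main}(i), and (d) implies (a).
\end{proof}

\begin{remark}
The condition $|E|>0$ a.s.\ is not sufficient. It holds for $E=\{t:W(t)>0\}$. For this set, the proof of \eqref{eq:deadline} shows that a trajectory with $x(T)=0$ vanishes at $\tau\wedge T$ for the hitting time $\tau$ of any $w<0$. Letting $w\to0$ gives $y_0=0$.
\end{remark}

\section{Applications}

We now return to the three equations of \cite{LWYZ}. In each case $H=U=L^2(D)$ for a bounded domain $D$, and $B=\chi_G$ with $G\subset D$. The coefficient $F\in L^\infty_\F(0,T;\R)$ is arbitrary. We assume throughout that
\begin{equation}\label{eq:notdense}
D\setminus\overline G\ne\emptyset.
\end{equation}
We take $Q=\chi_{G'}$, where $G'$ is any open ball whose closure lies in $D\setminus\overline G$, and write $d_0=\operatorname{dist}(G,G')>0$. If $y_0$ does not vanish almost everywhere on $D\setminus\overline G$, then $G'$ can be chosen so that $Qy_0\ne0$. Some restriction such as \eqref{eq:notdense} is needed for the negative results, since for $G=D$ condition $\mathbf{(H)}$ holds with every $\gamma$.

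\subsection{Stochastic degenerate equation}

Let $D=(0,1)$ and $\alpha\in(0,2)$. Consider
\begin{equation}\label{eq:deg}
\begin{cases}
dy=(x^\alpha y_x)_x\,dt+\chi_E\chi_Gu\,dt+Fy\,dW(t)&\text{in }D\times(0,T),\\
y(1,t)=y(0,t)=0&\text{if }\alpha<1,\\
y(1,t)=(x^\alpha y_x)(0,t)=0&\text{if }\alpha\ge1,\\
y(0)=y_0&\text{in }D.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:deg}
Let $G$ be a nonempty open set satisfying \eqref{eq:notdense}. Then \eqref{eq:deg} satisfies $\mathbf{(H)}$ and $\mathbf{(H')}$ with $\gamma=1/2$. In particular:

{\rm(a)} For a random time set $E$, $(O_q)$ holds for all $q\in(1,2]$ if and only if $\kappa_{1/2}(E)=\infty$.

{\rm(b)} For $E=E_O$ as in \eqref{eq:EO}, $(O_2)$ fails.

{\rm(c)} Let $E=E_O$, and suppose that $y_0$ does not vanish almost everywhere on $D\setminus\overline G$. Then the cost of a null control for $y_0$ has no finite moment of positive order. A null control with
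\[
\bP\big(\|u\|_{L^2(D\times(0,T))}>e^r\big)=O\big(e^{-r/(\log r)^\theta}\big)
\]
exists if and only if $\theta>2$. For $\theta>2$ it exists for every $y_0\in L^2(D)$.
\end{theorem}

\begin{proof}
The exponent $3/4$ used in \cite{LWYZ} does not match the off-diagonal bound, so we need the optimal spectral inequality of Buffe, Phung and Slimani \cite{BPS}. It states that for $\alpha\in[0,2)$ and every nonempty open $G_1\subset(0,1)$ there is $C$ such that
\begin{equation}\label{eq:LR}
\|\cE_\lambda f\|_{L^2(D)}\le Ce^{C\sqrt\lambda}\|\cE_\lambda f\|_{L^2(G_1)},\qquad f\in L^2(D),\ \lambda>0.
\end{equation}
We apply it with $G_1=G$ and $G_1=G'$.

For the off-diagonal bound we use the exponential weights of Gaffney and Davies; see \cite{Davies}. Let $\phi=\operatorname{dist}(\cdot,G)$, $\mu>0$ and $\xi(t)=S(t)\chi_Gf$. Multiplication by a Lipschitz function preserves the form domain of $A$. Since $x^\alpha\phi_x^2\le1$,
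\[
\frac12\frac d{dt}\int_De^{2\mu\phi}\xi^2dx=-\int_Dx^\alpha e^{2\mu\phi}\big(\xi_x^2+2\mu\phi_x\xi\xi_x\big)dx\le\mu^2\int_De^{2\mu\phi}\xi^2dx.
\]
Hence $\|\chi_{G'}S(t)\chi_G\|\le e^{\mu^2t-\mu d_0}$. The choice $\mu=d_0/(2t)$ gives
\begin{equation}\label{eq:gaffney}
\|\chi_{G'}S(t)\chi_G\|\le e^{-d_0^2/(4t)}.
\end{equation}
Thus both conditions hold with $\gamma=1/2$ and $\beta=1$. The remaining assertions follow from Theorems \ref{thm:obs} and \ref{thm:BM}. For $\psi(r)=r/(\log r)^\theta$, the integral in \eqref{eq:test} is $\int^\infty r^{-1}(\log r)^{-\theta/2}dr$, which converges exactly when $\theta>2$.
\end{proof}

\subsection{Stochastic fourth order parabolic equation}

Let $D\subset\R^n$ be a bounded domain with $C^2$ boundary. Consider
\begin{equation}\label{eq:fourth}
\begin{cases}
dy=-\Delta^2y\,dt+\chi_E\chi_Gu\,dt+Fy\,dW(t)&\text{in }D\times(0,T),\\
y=\Delta y=0&\text{on }\partial D\times(0,T),\\
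y(0)=y_0&\text{in }D.
\end{cases}
\end{equation}
Here $A=-P^2$, where $P=-\Delta$ with Dirichlet boundary conditions.

\begin{theorem}\label{thm:fourth}
Let $G$ be a measurable set of positive measure satisfying \eqref{eq:notdense}. Then \eqref{eq:fourth} satisfies $\mathbf{(H)}$ and $\mathbf{(H')}$ with $\gamma=1/4$. In particular:

{\rm(a)} For a random time set $E$, $(O_q)$ holds for all $q\in(1,2]$ if and only if $\kappa_{1/4}(E)=\infty$.

{\rm(b)} For $E=E_O$ as in \eqref{eq:EO}, $(O_q)$ holds for all $q\in(1,2]$. For each $p\in(0,\infty)$ there is $C$ such that every $y_0$ has a null control with
\[
\E\sup_{0\le t\le T}\|u(t)\|_{L^2(D)}^p\le C\|y_0\|_{L^2(D)}^p.
\]
\end{theorem}

\begin{proof}
By \cite[Theorems 3 and 5]{AEWZ}, the spectral projections of $P$ satisfy \eqref{eq:LR} for every measurable $G_1\subset D$ of positive measure. The eigenvalues of $-A$ are the squares of those of $P$. This gives both spectral inequalities with $\gamma=1/4$, for which $\beta=1/3$.

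For the off-diagonal bound we follow \cite{CGT}. The inverse Fourier transform $\phi$ of $e^{-\xi^4}$ is even and satisfies $|\phi(s)|\le Ce^{-c|s|^{4/3}}$, as one sees by shifting the contour of integration. By the spectral theorem,
\[
S(t)=\int_\R\phi(s)\cos\big(st^{1/4}\sqrt P\big)\,ds.
\]
The wave equation has propagation speed one, so $\chi_{G'}\cos(r\sqrt P)\chi_G=0$ for $|r|<d_0$. Therefore
\[
\|\chi_{G'}S(t)\chi_G\|\le\int_{|s|\ge d_0t^{-1/4}}|\phi(s)|\,ds\le Ce^{-ct^{-1/3}}.
\]
We conclude by Theorems \ref{thm:obs} and \ref{thm:BM}(i) and by \eqref{eq:moment}.
\end{proof}

\subsection{Stochastic heat equation}

Let $D\subset\R^n$ again be a bounded domain with $C^2$ boundary, and consider
\begin{equation}\label{eq:heat}
\begin{cases}
dy=\Delta y\,dt+\chi_E\chi_Gu\,dt+Fy\,dW(t)&\text{in }D\times(0,T),\\
y=0&\text{on }\partial D\times(0,T),\\
y(0)=y_0&\text{in }D.
\end{cases}
\end{equation}

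\begin{theorem}\label{thm:heat}
Let $G$ be a measurable set of positive measure satisfying \eqref{eq:notdense}. Then \eqref{eq:heat} satisfies $\mathbf{(H)}$ and $\mathbf{(H')}$ with $\gamma=1/2$, and assertions {\rm(a)--(c)} of Theorem \ref{thm:deg} hold for it.

On the other hand, let $X$ be a real adapted process with $X(0)=0$. Suppose that its H\"older seminorm $[X]_h$ on $[0,T]$, of some order $h\in(1/2,1]$, satisfies $\E\exp(c[X]_h^2)<\infty$ for some $c>0$. Then, for $E=\{t:X(t)\in O\}$, $(O_q)$ holds for all $q\in(1,2]$.
\end{theorem}

\begin{proof}
The spectral inequalities are those of \cite{AEWZ} quoted above. The computation leading to \eqref{eq:gaffney} applies with $x^\alpha$ replaced by $1$ and derivatives replaced by gradients. This proves the first part.

For the second part, use the ladder \eqref{eq:BMladder} with $X$ in place of $W$, with $w_k=k^{-2}$ and with $k_0$ large. If $k>k_0$ is not supported, then $[X]_h\ge k^{-2}\delta_k^{-h}$. Since $\delta_k\le C2^{-k}$, this has probability at most $C\exp(-ck^{-4}2^{2hk})$. As $2h>1$, we get $\kappa_{1/2}(E)=\infty$, and Theorem \ref{thm:obs} applies.
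\end{proof}

By Fernique's theorem, the second part covers $X(t)=\int_0^t(t-s)^{a}\,dW(s)$ for every $a>0$. An arbitrarily small fractional smoothing of the Brownian signal therefore restores observability.

\begin{remark}
The failure for $E_O$ is not explained by a shortage of time alone. Let $F=0$ and $O=(-w,w)$, and let $\tau$ be the exit time of $W$ from $O$. A controller who knew $\tau$ in advance could steer \eqref{eq:heat} to zero at cost $Ce^{C/(\tau\wedge T)}\|y_0\|$, with $C$ independent of $w$, by Remark \ref{rem:delta} and Theorem \ref{thm:main}(i). Since $\bP(\tau<t)\le2e^{-w^2/(2t)}$, this cost is square integrable for large $w$. For the states in Theorem \ref{thm:deg}(c), an adapted controller achieves no finite moment for any $w$.
\end{remark}

\begin{remark}
Condition \eqref{eq:supp} becomes weaker as $\gamma$ decreases, so $\kappa_\gamma(E)$ is nonincreasing in $\gamma$. Suppose that one heat equation as in Theorem \ref{thm:heat} satisfies $(O_q)$ for all $q\in(1,2]$ on a random time set $E$. Then so does every equation \eqref{eq:back} for which $\mathbf{(H)}$ holds with $\gamma\le1/2$. This includes all the equations of this section, whatever the dimension, the control region, the degeneracy $\alpha$ and the coefficient $F$.
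\end{remark}

\begin{thebibliography}{99}

\bibitem{AKPP} J. Ackermann, T. Kruse, P. Petrov and A. Popier, Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint, arXiv:2601.03747.

\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.

\bibitem{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse, BSDEs with singular terminal condition and a control problem with constraints, \emph{SIAM J. Control Optim.} 52 (2014), 893--913.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{Bang} T. Bang, The theory of metric spaces applied to infinitely differentiable functions, \emph{Math. Scand.} 1 (1953), 137--152.

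\bibitem{BPS} R. Buffe, K. D. Phung and A. Slimani, An optimal spectral inequality for degenerate operators, arXiv:2309.15491.

\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, \emph{J. Differential Geom.} 17 (1982), 15--53.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017), 993--1023.

\bibitem{Davies} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, \emph{J. Anal. Math.} 58 (1992), 99--119.

\bibitem{Gorny} A. Gorny, Contribution \`a l'\'etude des fonctions d\'erivables d'une variable r\'eelle, \emph{Acta Math.} 71 (1939), 317--358.

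\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LW} Y. Liu and W. Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and J. Zhong, Observability inequalities for the backward stochastic evolution equations and their applications, arXiv:2308.11121.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.

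\bibitem{LuW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{Miller} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, \emph{J. Differential Equations} 204 (2004), 202--226.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{Popier} A. Popier, Backward stochastic differential equations with random stopping time and singular final condition, \emph{Ann. Probab.} 35 (2007), 1071--1117.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

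\bibitem{Wang} G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, \emph{SIAM J. Control Optim.} 47 (2008), 1701--1720.

\bibitem{WZ} G. Wang and C. Zhang, Observability inequalities from measurable sets for some abstract evolution equations, \emph{SIAM J. Control Optim.} 55 (2017), 1862--1886.

\bibitem{Xiang} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), Paper No. 40.

\bibitem{YZ} D. Yang and J. Zhong, Observability inequality of backward stochastic heat equations for measurable sets and its applications, \emph{SIAM J. Control Optim.} 54 (2016), 1157--1175.

\end{thebibliography}

\end{document}
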